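# A/B Testing under Interference with a Private Network: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a global average treatment effect (GATE) under interference requires information about the network, and that information is often confidential. We determine how accurate experiments can be when a bounded-degree network on $n$ units is available only through one $\varepsilon$-differentially private release. The release must serve $T$ experiments, and earlier treatments may carry over into later outcomes. For $\varepsilon\le1$, the minimax mean squared error over all mechanisms, designs and estimators is of order $\min\{1,\ T/(n\varepsilon^2),\ 1/(\varepsilon\sqrt n)\}$. Thus one release can support any number of experiments, with estimation error of order $n^{-1/4}$ and no better. Our method, SHARE, attains this rate with a design supported on about $\varepsilon\sqrt n$ assignments. Ordinary A/B tests with independent coin flips cannot do so. For them we show that publishing noisy supersets of neighbors is optimal, and that no release permits consistent estimation at any fixed $\varepsilon$.

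## 1 INTRODUCTION

An A/B test measures the effect of launching a change if each subject's treatment leaves the other subjects alone. This fails on social platforms, and whenever one person uses several devices. Recovering the GATE then requires some knowledge of who affects whom. Often that knowledge exists but is deliberately withheld.

**(A) Device graphs:** An identity provider knows which devices belong to the same person, but may not disclose these links to the sites that run experiments.

**(B) Contact networks:** A health agency has collected contact data, and can give trial investigators only a protected version.

Motivated in part by privacy, Shankar et al. (2024) showed that a *superset* of each neighborhood is enough to identify the GATE. Their estimator, UNITE, tolerates false neighbors, and false neighbors make the true ones deniable. They do not quantify this protection. What should the holder of a network publish under a formal privacy guarantee, and how accurate can experiments then be?

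A published summary will be used many times. Treatments also leave residual effects, which contaminate later tests that reuse the same split of users (Kohavi et al., 2012). We therefore allow repeated experiments with carry-over.

**Contributions.** We find the minimax risk up to constants, with no logarithmic gap. For bounded degree and $(\varepsilon,0)$-privacy, the results are as follows.

| Setting | Minimax mean squared error |
|---|---|
| Any design, $T$ experiments, $\varepsilon\le1$ | $\min\{1,\ T/(n\varepsilon^2),\ 1/(\varepsilon\sqrt n)\}$ |
| Any design, unlimited experiments, $\varepsilon\ge1$ | $1/n+1/\sqrt{ne^{\varepsilon}}$ |
| Fresh Bernoulli($p$) assignments, $p\ne\frac12$, interactions of order $\beta$ | $\min\{1,\ (1+ne^{-\varepsilon})^{\beta}/n\}$ |

The first two rows are the main result, Theorem 3, which also gives the dependence on $\delta$ under $(\varepsilon,\delta)$-privacy. Their upper bounds allow any bounded function of the neighbors' treatments. Their lower bounds hold already for additive outcomes on a matching.

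Carry-over alone leaves the rate at $1/n$, and privacy alone costs a factor $\varepsilon^{-2}$. Together they change the exponent of $n$.

## 2 RELATED WORK

The closest work is Shankar et al. (2024). UNITE applies the low-order weights of Cortez-Rodriguez et al. (2023) to supersets. Li et al. (2021) study noisy networks, and Weinstein and Nevo (2023) study misspecified ones. These papers take the available network information as given, whereas we optimize over it. Minimax theory over designs and estimators has been developed for observed networks (Kandiros et al., 2026; Karwa and Airoldi, 2026). Methods that need no network rely on known baselines or on outcomes that are stable across rounds (Yu et al., 2022; Cortez et al., 2022).

Releasing a graph by randomized response is standard (Karwa et al., 2017). Dwork et al. (2006) proved that a one-time release cannot answer most queries from a rich family, but their bound is vacuous when a record is the name of one of $n$ units. Our case $T=1$ is related to the two-party inner-product bound of McGregor et al. (2010). The factor $T/\varepsilon^2$ is familiar from local privacy (Duchi et al., 2018), and here it applies even to a curator who sees the whole graph. Mechanisms that answer exponentially many queries (Hardt and Rothblum, 2010) must see those queries, which in our problem contain the outcomes.

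We borrow three constructions. Perturbing an indicator of hash buckets comes from RAPPOR (Erlingsson et al., 2014). Assigning treatments by parities is the classical construction behind fractional factorials and small sample spaces (Rao, 1947; Alon et al., 1986). Lemma 3 is a variant of online PCA with spectral guarantees (Karnin and Liberty, 2015), with added control of individual coordinates.

## 3 SHARE

We first state the problem and settle it for ordinary A/B tests. We then present SHARE (**S**upersets of **HA**shed motifs for **R**epeated **E**xperiments) and the matching lower bound. Proofs are in the appendices.

### 3.1 Notation and Assumptions

The network $A$ is an undirected graph on $n$ units. Its maximum degree is at most a public bound $d\ge1$. The set $\mathcal N_i$ consists of $i$ and its neighbors. For $z\in\{0,1\}^n$, write $\sigma_j=2z_j-1$ and $\sigma_S=\prod_{j\in S}\sigma_j$.

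In experiment $t\in\{1,\dots,T\}$, an analyst chooses an assignment $Z^t$ and observes $Y_i^t(Z^t)$ for every $i$. The target is
$$\tau_t=\frac1n\sum_i\big(Y_i^t(\vec1)-Y_i^t(\vec0)\big).$$

**(I) Private Graph (A1):** Before the experiments, a curator publishes $R\sim Q(\cdot\mid A)$. For every event $E$, and all graphs $A,A'$ of maximum degree at most $d$ that differ in one edge,
$$Q(E\mid A)\le e^\varepsilon Q(E\mid A')+\delta .$$
Here $\varepsilon>0$ and $0\le\delta\le1$. Put
$$\gamma=e^\varepsilon+e^{-\varepsilon}-2 .$$
This is of order $\varepsilon^2$ for $\varepsilon\le1$ and of order $e^\varepsilon$ for $\varepsilon\ge1$.

**(II) Motif Structure (A2):** Each $Y_i^t$ takes values in $[-1,1]$ and is a polynomial of degree at most $\beta\ge1$ in $(z_j)_{j\in\mathcal N_i}$. The case $\beta=1$ is the additive model. The case $\beta=d+1$ allows arbitrary neighborhood interference.

**(III) Carry-over (A3):** The functions $Y^t_i$ are determined by $A$ and $Z^1,\dots,Z^{t-1}$ through an arbitrary unknown rule. In particular, the release affects outcomes only through the treatments.

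A *procedure* consists of a mechanism $Q$, a rule for drawing $Z^t$ given $R$ and earlier data, and estimators $\hat\tau_t$ based on $R$ and all the data. The release may contain random seeds, so the curator and the analyst can coordinate. The minimax risk is
$$\mathcal R=\inf_{\text{procedures}}\ \sup_{A,\ \text{outcome rules}}\ \max_{t\le T}\ \mathbb E(\hat\tau_t-\tau_t)^2 .$$
We write $\mathcal R_{\rm Ber}$ for the same quantity when all $Z^t_j$ are independent Bernoulli($p$) variables, independent of $R$.

### 3.2 Estimation from an Ordinary A/B Test

The direct way to make supersets private is to flip the edge indicator of each pair independently with probability $\kappa=1/(1+e^\varepsilon)$. The resulting graph $M$ gives each unit about $n\kappa$ false neighbors. Set $\tilde A_{ij}=(M_{ij}-\kappa)/(1-2\kappa)$ for $i\ne j$, and $\tilde A_{ii}=1$. Each off-diagonal entry is unbiased for $A_{ij}$ and has variance $1/\gamma$. Correcting UNITE for the flips gives
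$$\hat\tau=\frac1n\sum_iY_i\sum_{|S|\le\beta}w_S(Z)\prod_{j\in S}\tilde A_{ij},\qquad w_S(z)=\prod_{j\in S}\frac{z_j-p}{p}-\prod_{j\in S}\frac{p-z_j}{1-p}.\tag{1}$$

Let $\beta_*=\beta-1$ if $p=\frac12$ and $\beta$ is even, and let $\beta_*=\beta$ otherwise.

**Theorem 1.** *Under A1–3, fix $p\in(0,1)$ and $\beta\le d$. For all sufficiently large $n$, all $T$ and $\varepsilon$, and all $\delta\le n^{-\beta}$,*
$$\mathcal R_{\rm Ber}\asymp\min\Big\{1,\ \frac{(1+ne^{-\varepsilon})^{\beta_*}}{n}\Big\},$$
*with constants depending only on $d$ and $p$. The better of (1) and the zero estimator attains this rate.*

**Remark 1.** For an ordinary A/B test, no private sketch or synthetic graph improves on noisy supersets by more than a constant factor. Even so, the error at fixed $\varepsilon$ does not vanish as $n$ grows.

### 3.3 Variance Reduction by Hashing

A release made for independent coin flips has to anticipate $2^n$ assignments. Can a design use far fewer and still protect against carry-over? SHARE uses at most $K=2^k$. Let
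$$L=\sum_{r=0}^{\beta}2^r\binom{d+1}{r}.$$

**Motif sampling.** Orient every pair of units by an independent fair coin. Let $O_i$ consist of $i$ and those of its neighbors toward which it points. Unit $i$ draws at most one *motif* $S_i$. Each $S\subseteq O_i$ of odd size at most $\beta$ is drawn with probability $2^{|S\setminus\{i\}|}/L$. With the remaining probability $S_i=\bot$, and we set $\sigma_\bot=0$.

**Release.** Publish independent uniform hashes $h_j\in\mathbb F_2^k$, and write $h(S)=\sum_{j\in S}h_j$. Unit $i$ forms the length-$K$ indicator vector of the bucket $h(S_i)$, or the zero vector if $S_i=\bot$. It flips each bit independently with probability $\kappa$ and publishes the result $M_i$.

**Design.** For each experiment, draw a fresh uniform $s\in\mathbb F_2^k$ and assign $\sigma_j=(-1)^{s\cdot h_j}$. Then $\sigma_S=(-1)^{s\cdot h(S)}$, so motifs of every order share the same $K$ buckets.

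**Estimator.** Report
$$\hat\tau=\frac{2L}{n}\sum_iY_iW_i,\qquad W_i=\sum_{b\in\mathbb F_2^k}\frac{M_{ib}-\kappa}{1-2\kappa}\,(-1)^{s\cdot b}.\tag{2}$$

**Theorem 2.** *The SHARE release is $(\varepsilon,0)$-private. Under A2–3, in every experiment $t$,*
$$\mathbb E(\hat\tau_t-\tau_t)^2\le4L^4\Big(\frac1K+\frac{K}{n\gamma}+\frac2n\Big).$$

The term $1/K$ is the cost of outcomes that align with the possible assignments. The term $K/(n\gamma)$ is the cost of the privacy noise. They balance at $K\approx\sqrt{n\gamma}$. The bound involves only public quantities, so Chebyshev's inequality gives a finite-sample confidence interval for each experiment.

### 3.4 Minimax Optimality

Define
$$n_{\rm eff}=1+\frac{n\gamma}{T}+\sqrt{n\gamma}+n\delta .$$

**Theorem 3.** *There are absolute constants $c,C,n_0>0$ such that, under A1–3, for all $n\ge n_0$ and all $d,\beta,T,\varepsilon,\delta$,*
$$\mathcal R\ \ge\ c\Big(\frac1n+\frac1{n_{\rm eff}}\Big).$$
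*If $\varepsilon\le1$ or $T\ge\sqrt{n\gamma}$, then also*
$$\mathcal R\ \le\ CL^4\Big(\frac1n+\frac1{n_{\rm eff}}\Big).$$

Each term of $n_{\rm eff}$ corresponds to a procedure: reporting zero, drawing all $T$ assignments before the release, running SHARE, and disclosing a $\delta$ fraction of the motifs.

The lower bound splits each assignment into a part explained by earlier assignments and a residual. Carry-over can imitate the effect of the first part. The residuals are spread over many directions, and a private release cannot be informative about most of them.

**Remark 2.** Given public coins, each unit can compute its own report in all our mechanisms. Hence a trusted curator gains at most a factor $O(L^4)$ wherever the upper bound applies. For $\varepsilon\le1$, $\delta=0$ and fixed $d$, the rate is also the same under node privacy, by running the mechanisms at level $\varepsilon/(2d)$.

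**Remark 3.** The lower bound also covers a curator who publishes after seeing each assignment. This requires that the curator sees no outcomes, that the whole transcript is private, and that $\hat\tau_t$ is reported before experiment $t+1$. In Appendix D, take $R$ to be the transcript of the run with zero outcomes.

## 4 CONCLUSION

One private release of a bounded-degree network can support unlimited experimentation if the design is chosen together with the release. The best possible error is then of order $n^{-1/4}$. With independent coin flips, noisy supersets are optimal but do not give consistency at a fixed privacy level.

We have not optimized the dependence on the degree, and our bounds need not match when $\varepsilon$ is large and $T<\sqrt{n\gamma}$. The risk is that of the worst experiment, not the average one. Finally, A1 protects the release and does not limit what the outcomes themselves reveal about the network.

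## A Useful Lemmas

Given a release, the neighborhoods of different units may be dependent in a complicated way. The first lemma lets us treat them one at a time.

**Lemma 1.** *Let $X=(X_i)_{i\in I}$ have any law on a finite set. Given $X$, let $Y_i\in\{\pm1\}$ be independent with means $v(X_i)+\zeta u(X_i)$, where $|v|\le\frac12$. For every $f$ with $|f|\le1$,*
$$\Big(\frac{d}{d\zeta}\mathbb Ef(Y)\Big|_{\zeta=0}\Big)^2\le2\sum_i\mathbb E\big(\mathbb E[u(X_i)\mid X_{-i}]\big)^2 .$$

*Proof.* Let $B$ be an independent uniformly random subset of $I$. Give $Y_i$ mean $2\zeta u(X_i)$ if $i\in B$ and mean $2v(X_i)$ otherwise. For small $\zeta$, this produces the required law of $Y$. The derivative at zero is
$$2\,\mathbb E\Big[f(Y)\sum_{i\in B}Y_iu(X_i)\Big].$$
At $\zeta=0$ and given $B$, the entries of $Y_B$ are independent fair signs, independent of $(X,Y_{B^c})$. We may therefore replace $u(X_i)$ by $\hat u_i=\mathbb E[u(X_i)\mid B,Y_{B^c}]$. By Cauchy–Schwarz, the squared derivative is at most $4\,\mathbb E\sum_{i\in B}\hat u_i^2$.

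When $i\in B$, the vector $Y_{B^c}$ depends on $X$ only through $X_{-i}$. Jensen's inequality then gives $\mathbb E[\hat u_i^2\mid B]\le\mathbb E(\mathbb E[u(X_i)\mid X_{-i}])^2$. Finally, $\mathbb P(i\in B)=\frac12$. ∎

**Lemma 2.** *Add to a fixed graph one of $\ell$ new edges, chosen uniformly, where each choice respects the degree bound. Let $R$ satisfy A1, and let $\rho\in\mathbb R^\ell$ be the posterior of the chosen edge minus its prior. Then $\rho=\rho'+\rho''$, where $\rho',\rho''$ are functions of $R$ with*
$$\mathbb E\|\rho'\|_2^2\le\gamma/\ell,\qquad\mathbb E\|\rho''\|_1^2\le32\delta .$$

*Proof.* With respect to a common dominating measure, let $q_j$ be the density of $R$ when edge $j$ is added, and $q_0$ its density when none is. Clip $q_j$ to $[e^{-\varepsilon}q_0,e^\varepsilon q_0]$ to obtain $q_j'$. By A1, $\int|q_j-q_j'|\le2\delta$.

Let $\bar q$, $\bar q'$ and $\Delta$ be the averages over $j$ of $q_j$, $q_j'$ and $|q_j-q_j'|$. Then $R$ has density $\bar q$, and $\rho_j=(q_j-\bar q)/(\ell\bar q)$. Define
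$$\rho_j'=\frac{q_j'-\bar q'}{\ell\max(\bar q,\bar q')},\qquad\rho''=\rho-\rho'.$$
Averaging the inequality $(e^\varepsilon q_0-q_j')(q_j'-e^{-\varepsilon}q_0)\ge0$ over $j$ gives
$$\frac1\ell\sum_j(q_j'-\bar q')^2\le(\gamma+2)q_0\bar q'-q_0^2-\bar q'^2\le\gamma q_0\bar q' .$$
Hence $\ell\bar q\|\rho'\|_2^2\le\gamma q_0$, which integrates to the first claim.

For the second claim, the triangle inequality gives
$$\bar q\|\rho''\|_1\le2\Delta+2(\bar q'-\bar q)_+\le4\Delta,$$
so $\mathbb E\|\rho''\|_1\le8\delta$. Also $\|\rho''\|_1\le\|\rho\|_1+\|\rho'\|_1\le4$. ∎

**Lemma 3.** *Let $1\le K\le T$ and $x_1,\dots,x_T\in\{\pm1\}^m$. There are sets $J_t\subseteq[m]$ and symmetric matrices $\Pi_t$ supported on $J_t\times J_t$, both determined by $x_1,\dots,x_{t-1}$, with the following properties. Write $r_t=x_t|_{J_t}-\Pi_tx_t$, where the restriction sets all other coordinates to zero. Then:*

*(a) $|J_t|\ge3m/4$, $\ 0\preceq\Pi_t\preceq\mathrm{Id}$, and $(\Pi_t)_{jj}\le8K/m$ for all $j$.*

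*(b) $\|r_t\|_2^2\le m$ and $\frac1T\sum_tr_tr_t^\top\preceq\frac{2m}{K}\mathrm{Id}$.*

*(c) $\frac1T\sum_tr_{t,j}^2\le24$ for all $j$.*

*Proof.* Put $\lambda=mT/K\ge m$ and $B_t=\mathrm{Id}+\lambda^{-1}\sum_{s<t}x_sx_s^\top$. Let $G_{t,J}$ be the inverse of the principal submatrix $(B_t)_{JJ}$, padded with zeros.

Start with $J=[m]$. Before round $t$, shrink the current set $J$ as follows.

1. Delete every $j$ with $\sum_{s<t}r_{s,j}^2>8T$.
2. While some $j\in J$ has $(G_{t,J})_{jj}<1-8K/m$, delete one such $j$.

Call the result $J_t$. Set $G_t=G_{t,J_t}$ and $\Pi_t=\mathrm{Id}_{J_t}-G_t$, so that $r_t=G_tx_t$. The bounds on $\Pi_t$ and $\|r_t\|_2$ are immediate.

(a) Since $\sum_t\|r_t\|_2^2\le mT$, the first rule deletes at most $m/8$ indices in total. For the second rule, consider $\log\det(B_t)_{JJ}$. It starts at zero and is never negative. Passing from $t$ to $t+1$ adds
$$\log(1+x_t^\top G_tx_t/\lambda)\le K/T.$$
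By Cramer's rule, deleting $j$ adds $\log(G_{t,J})_{jj}\le0$. Under the second rule this is less than $-8K/m$. So that rule also deletes at most $m/8$ indices.

(b) The Sherman–Morrison formula gives
$$G_t-G_{t+1,J_t}=\frac{r_tr_t^\top}{\lambda+x_t^\top G_tx_t}\succeq\frac{r_tr_t^\top}{2\lambda}.$$
Shrinking $J$ decreases $G_{t,J}$ in the semidefinite order, because $y^\top G_{t,J}y$ is the maximum of $2y^\top w-w^\top B_tw$ over vectors $w$ supported on $J$. Telescoping gives $\sum_tr_tr_t^\top\preceq2\lambda\,\mathrm{Id}$.

(c) Since $\Pi_t^2\preceq\Pi_t$, we have $|r_{t,j}|\le1+\sqrt{8K}\le4\sqrt T$. Before the last round with $j\in J_t$, the running sum of $r_{s,j}^2$ is at most $8T$. That round adds at most $16T$, and later rounds add nothing. ∎

**Lemma 4.** *Fix a procedure, a round $t$ and a set of units $I$. For $\theta\in[0,1]$, consider a random graph and outcome rule in which all outcomes vanish except*
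$$Y_i^t(z)=\operatorname{sign}(v_i(z)-\omega_i),\qquad i\in I.$$
*Here the $\omega_i$ are fresh independent uniform variables on $[-1,1]$. Each random function $v_i$ takes values in $[-1,1]$ and depends on at most $\beta$ treatments in $\mathcal N_i$. Suppose that for some $c_0\in(0,1]$ and $H\ge1$:*

- *$|v_i(\vec1)-v_i(\vec0)|\le\theta$ for all $i\in I$;*
- *$\bar\tau=\frac1n\sum_{i\in I}(v_i(\vec1)-v_i(\vec0))$ satisfies $\mathbb E_\theta\bar\tau\ge c_0\theta$;*
- *$|\frac d{d\theta}\mathbb E_\theta f|\le\sqrt H$ for every function $f$ of the release and data with $|f|\le1$.*

*Then, for $n\ge n_0(c_0)$, the worst-case risk of the procedure is at least $c(c_0)(1/n+1/H)$.*

*Proof.* Call this risk $\mathcal E$, and first assume $H\le n$. Put $\theta_0=c_0/(4\sqrt H)$, and let $f$ be $\hat\tau_t/\theta_0$ clipped to $[-1,1]$.

At $\theta=0$ we have $\tau_t=0$, so $\mathbb E_0f\le\sqrt{\mathcal E}/\theta_0$. At $\theta=\theta_0$ and given the $v_i$, the effect $\tau_t$ has mean $\bar\tau\in[-\theta_0,\theta_0]$ and variance at most $2\theta_0/n$. Therefore
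$$\frac{c_0}4\ \ge\ \mathbb E_{\theta_0}f-\mathbb E_0f\ \ge\ c_0-\frac{2\sqrt{\mathcal E}}{\theta_0}-\sqrt{\frac2{n\theta_0}}.$$
The last term is at most $c_0/4$ for large $n$, since $n\theta_0\ge c_0\sqrt n/4$. Thus $\mathcal E\ge c_0^4/(256H)$.

Now apply this to the empty graph, with $I=[n]$ and $v_i(z)=\theta\sigma_i/2$. Here $c_0=1$, and Lemma 1 with $X_i=i$, applied given the release and assignment, allows $H=n$. So every procedure has $\mathcal E\ge1/(256n)$. This also covers the case $H>n$. ∎

## B Proof of Theorem 1

**Upper bound.** An edge affects one flipped bit, so the release is $(\varepsilon,0)$-private. For $\varepsilon<1$ the claimed rate is constant and the zero estimator suffices. Assume $\varepsilon\ge1$, and condition on the earlier assignments.

Averaging (1) over the flips gives
$$\tilde\tau=\frac1n\sum_iY_i\sum_{S\subseteq\mathcal N_i,\,|S|\le\beta}w_S(Z).$$
The functions $\chi_U(z)=\prod_{j\in U}(z_j-p)$ satisfy $\mathbb E[w_S\chi_U]=\mathbb 1\{S=U\}(\chi_U(\vec1)-\chi_U(\vec0))$. Expanding $Y_i$ in this basis shows that $\tilde\tau$ is unbiased. Its summands are bounded, and each is independent of all but $(d+1)^2$ of them. So its variance is $O(1/n)$.

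For $j\ne i$, put $E_{ij}=\tilde A_{ij}-A_{ij}$. Given $Z$, the difference $\hat\tau-\tilde\tau$ is a linear combination of products $\prod_{j\in V}E_{ij}$ with $1\le|V|\le\beta_*$. Here we use that $w_S=0$ when $p=\frac12$ and $|S|$ is even. Each coefficient is $O(1/n)$, because only sets $S\supseteq V$ with $S\setminus V\subseteq\mathcal N_i$ contribute.

These products have variance $\gamma^{-|V|}$ and are orthogonal, apart from the coincidence $E_{ij}=E_{ji}$. Hence
$$\mathbb E(\hat\tau-\tilde\tau)^2\lesssim\frac1n\sum_{r=1}^{\beta_*}(n/\gamma)^r,$$
which gives the claim because $\gamma\asymp e^\varepsilon$.

**Lower bound.** Write $b=\beta_*$. Since every procedure has risk $\gtrsim1/n$, we may assume $e^\varepsilon\le n$.

Take disjoint sets of units $I,J$ with $|I|=\lfloor n/(2b+1)\rfloor$ and $|J|=2b|I|$. Join each $i\in I$ to a set $X_i$, where the $X_i$ are uniformly random disjoint $b$-subsets of $J$. In the first experiment, use $v_i(z)=\pm\frac\theta2\chi_{X_i}(z)$, with the common sign that makes the effect positive. The first two conditions of Lemma 4 hold with
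$$c_0=\tfrac12|(1-p)^b-(-p)^b|>0.$$

Let $P_i$ be the law of $X_i$ given $(X_{-i},R)$. The assignment is independent of $(X,R)$, and the $\chi_S$ are orthogonal. Lemma 1, applied given $(R,Z^1)$, therefore yields
$$\Big(\frac d{d\theta}\mathbb E_\theta f\Big)^2\le\sum_i\mathbb E\|P_i\|_2^2\le\sum_i\mathbb E\|P_i\|_\infty .$$

Given $X_{-i}$, the set $X_i$ is uniform over $\ell\gtrsim n^b$ possibilities. Let $q_S$ be the density of $R$ when $X_i=S$, and $q_0$ its density when $i$ is isolated. Applying A1 $b$ times gives
$$\int(q_S-e^{b\varepsilon}q_0)_+\le be^{(b-1)\varepsilon}\delta\le b/n.$$
Consequently,
$$\mathbb E\big[\|P_i\|_\infty\mid X_{-i}\big]=\frac1\ell\int\max_Sq_S\le\frac{e^{b\varepsilon}}\ell+\frac bn .$$
Lemma 4 now applies with $H\lesssim1+n^{1-b}e^{b\varepsilon}$. ∎

## C Proof of Theorem 2 and the Upper Bound in Theorem 3

### C.1 Privacy

Condition on the hashes and the orientation, which do not depend on $A$. Adding an edge oriented from $i$ to $j$ changes only the law of $S_i$. Every previously eligible motif keeps its probability, and the new motifs take their mass from $\bot$.

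We can therefore couple the motifs under the two graphs so that they all agree, except that $S_i$ may change from $\bot$ to a set. This changes at most one bit before flipping. The probability of any output then changes by a factor of at most $(1-\kappa)/\kappa=e^\varepsilon$. Averaging over the coupling preserves this bound.

### C.2 Variance Analysis

Let $\mathcal S_i$ be the collection of subsets of $\mathcal N_i$ of odd size at most $\beta$. A set $S\in\mathcal S_i$ lies in $O_i$ with probability $2^{-|S\setminus\{i\}|}$, so $\mathbb P(S_i=S)=1/L$.

Condition on the hashes and all design seeds. By A3 this fixes the outcomes, and it leaves the law of the orientation, motifs and flips unchanged. The conditional mean of (2) is
$$\tilde\tau=\frac2n\sum_iY_i\sum_{S\in\mathcal S_i}\sigma_S .$$
Each $W_i$ has conditional second moment at most $\nu=1+K/\gamma$. The variables $W_i$ and $W_j$ are conditionally independent for distinct non-adjacent units. Since $d+1\le L$,
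$$\mathbb E(\hat\tau-\tilde\tau)^2\le4L^3\nu/n.\tag{3}$$

By A2 we can write $Y_i=\sum_Ua_{i,U}\sigma_U$, summed over $U\subseteq\mathcal N_i$ with $|U|\le\beta$, where $|a_{i,U}|\le1$. Then $\tau=\frac2n\sum_i\sum_{S\in\mathcal S_i}a_{i,S}$, and so
$$\tilde\tau-\tau=\frac2n\sum_i\sum_{S\in\mathcal S_i}\sum_{U\ne S}a_{i,U}\,\sigma_{S\triangle U}.$$
There are at most $nL^2$ triples $(i,S,U)$. A given nonempty set $V$ equals $S\triangle U$ for at most $(d+1)L\le L^2$ of them, because $V\subseteq\mathcal N_i$ and $S$ determines $U$.

Given the hashes and the earlier seeds, the coefficients are fixed, and the fresh seed gives
$$\mathbb E_s[\sigma_V\sigma_{V'}]=\mathbb 1\{h(V)=h(V')\}.$$
So, whatever the outcomes are, $\mathbb E_s(\tilde\tau-\tau)^2$ is at most $4/n^2$ times the number of ordered pairs of triples whose sets $S\triangle U$ have the same hash. Distinct sets have the same hash with probability $1/K$. Therefore
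$$\mathbb E(\tilde\tau-\tau)^2\le4L^4\Big(\frac1K+\frac1n\Big).\tag{4}$$
The errors in (3) and (4) are orthogonal, and adding them proves Theorem 2. ∎

### C.3 The Remaining Regimes

Both procedures below use the same motifs and the estimator $\frac{2L}n\sum_iY_iW_i$. Their assignments are independent fair coins. Thus (3) holds with a new value of $\nu$, and (4) holds without the term $1/K$.

*Assignments drawn in advance.* The curator draws and publishes all $T$ assignments. Unit $i$ picks $t_i$ uniformly from $\{1,\dots,T\}$. It publishes $t_i$ and $y_i=\sigma^{t_i}_{S_i}+\mathrm{Laplace}(1/\varepsilon)$. Under the coupling in C.1, one value changes by at most 1, so the release is $(\varepsilon,0)$-private. In experiment $t$, take $W_i=T\,\mathbb 1\{t_i=t\}\,y_i$. Then $\nu=T(1+2/\varepsilon^2)$, which is $O(T/\gamma)$ for $\varepsilon\le1$.

*Disclosure.* Each unit publishes $S_i$ with probability $\delta>0$. By the same coupling, this is $(0,\delta)$-private. Take $W_i=\sigma_{S_i}/\delta$ if the unit published, and $W_i=0$ otherwise. Then $\nu=1/\delta$.

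When $n\gamma\ge1$, SHARE with $K$ within a factor of two of $\sqrt{n\gamma}$ has risk $O(L^4)(1/n+1/\sqrt{n\gamma})$. The zero estimator has risk at most 4. The best of these four procedures gives the upper bound in Theorem 3 for $\varepsilon\le1$.

If $T\ge\sqrt{n\gamma}$, then $n\gamma/T\le\sqrt{n\gamma}$. Assignments drawn in advance are then unnecessary, and the bound holds for every $\varepsilon$. ∎

## D Proof of the Lower Bound in Theorem 3

Fix a procedure. Include all of the analyst's coins in $R$. This preserves A1 and makes the analyst deterministic.

Let $m=2\lfloor n/3\rfloor$, and take disjoint sets of units $I,J$ with $|I|=m/2$ and $|J|=m$. Draw a uniformly random injection $X:I\to J$, and let $A$ be the matching with edges $\{i,X_i\}$. Fix a real number $K$ with $1\le K\le\min(T,m)$.

**Step 1: The instances.** Run the procedure with all outcomes equal to zero. Let $x_1,\dots,x_T$ be the resulting sign vectors of the assignments, restricted to $J$. Apply Lemma 3 to obtain $J_t$, $\Pi_t$ and $r_t$. All these objects are functions of $R$.

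For each $t$, we define instances whose outcomes vanish outside round $t$. Their first $t$ assignments agree with those of the zero run.

Let $g,g'$ be standard Gaussian vectors in $\mathbb R^J$, and let $\eta$ be uniform on $[-\frac14,\frac14]$. These are independent of each other and of $(X,R)$. Put $a^2=m/(8K)$ and
$$\xi=a\Pi_tg+\Lambda g',$$
where $\Lambda$ is diagonal with $\Lambda_{jj}^2=1-a^2(\Pi_t^2)_{jj}$. This quantity is nonnegative by Lemma 3(a). Given $(X,R)$, each $\xi_j$ is standard normal and $\operatorname{Cov}(\xi)\preceq(a^2+1)\mathrm{Id}$.

In Lemma 4, take $v_i(z)=\mu_{X_i}(z)$, where
$$\mu_j(z)=\eta+\tfrac14\,\mathbb 1\{j\in J_t\}\sin(\xi_j+\theta\sigma_j).$$
Each outcome depends on one neighbor's treatment, so A2 holds. The objects $J_t$ and $\Pi_t$ use only earlier assignments, so A3 holds.

For $j\in J_t$,
$$\mu_j(\vec1)-\mu_j(\vec0)=\tfrac12\cos\xi_j\sin\theta .$$
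This is at most $\theta$ in absolute value, and its mean given $(X,R)$ is $\frac12e^{-1/2}\sin\theta$. At least $m/4$ units $i$ have $X_i\in J_t$. So the first two conditions of Lemma 4 hold with $c_0=1/40$ for large $n$.

**Step 2: Splitting the derivative.** Every statistic $f$ is now a function of $R$ and the observed outcomes $Y\in\{\pm1\}^I$ in round $t$. Let $|f|\le1$ and condition on $R$.

For $\mu\in[-\frac12,\frac12]^J$, let $F(\mu)$ be the conditional mean of $f$ when the $Y_i$ are independent given $X$ with means $\mu_{X_i}$. Then $F$ is a polynomial bounded by 1 on this cube. Moreover, $\mathbb E_\theta f=\mathbb EF(\mu)$, with $\mu$ evaluated at the realized assignment.

Put $\phi_j=\frac14\cos(\xi_j+\theta x_{t,j})$ and $u=\phi\circ r_t$, where $\circ$ is the entrywise product. Let $\bar u$ be the average entry of $u$. By Lemma 3(b), $\|u\|_2^2\le m/16$ and $|\bar u|\le\frac14$. Since $x_t|_{J_t}=\Pi_tx_t+r_t$,
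$$\partial_\theta F=\nabla F\cdot(\phi\circ\Pi_tx_t)\ +\ \bar u\,\nabla F\cdot\vec1\ +\ \nabla F\cdot(u-\bar u\vec1).\tag{5}$$

The first term equals $a^{-1}x_t\cdot\nabla_gF$. By Gaussian integration by parts, its mean has absolute value
$$a^{-1}\big|\mathbb E[F\,x_t\cdot g]\big|\le\sqrt m/a=\sqrt{8K}.$$

The second term equals $\bar u\,\partial_\eta F$, and $\bar u$ does not depend on $\eta$. Integrating over $\eta$ bounds the absolute value of its mean by $4|\bar u|\le1$.

**Step 3: The third term.** In this step, all expectations are conditional on $(R,g,g',\eta)$, so $u$ is fixed. Put $w_i=u_{X_i}-\bar u$. By Lemma 1, the square of the third term in (5) is at most
$$2\sum_i\mathbb E\big(\mathbb E[w_i\mid X_{-i}]\big)^2.$$

Under the prior and given $X_{-i}$, the neighbor $X_i$ is uniform on the $\ell=m/2+1$ unused elements of $J$. Let $\rho_i\in\mathbb R^J$ be its law given $(X_{-i},R)$ minus this uniform law. Because the entries of $u-\bar u\vec1$ sum to zero,
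$$\mathbb E[w_i\mid X_{-i}]=\alpha_i-e_i,\qquad\alpha_i=\langle\rho_i,u\rangle,\qquad e_i=\frac1\ell\sum_{i'\ne i}w_{i'} .$$
Since $X$ is injective, $\sum_iw_i^2\le\|u\|_2^2\le m/16$. Since $e_i$ is a function of $X_{-i}$,
$$\sum_i\mathbb E[e_i(\alpha_i-e_i)]=\sum_i\mathbb E[e_iw_i]=\frac1\ell\,\mathbb E\Big[\Big(\sum_iw_i\Big)^2-\sum_iw_i^2\Big]\ge-\frac18 .$$
Using $\alpha_i^2\ge(\alpha_i-e_i)^2+2e_i(\alpha_i-e_i)$, we obtain
$$\sum_i\mathbb E(\alpha_i-e_i)^2\le\frac14+\sum_i\mathbb E\alpha_i^2 .$$

Now remove the conditioning, and write $\alpha_{i,t}$ to display the round. Combining the three terms of (5) gives
$$\Big|\frac d{d\theta}\mathbb E_\theta f\Big|\le\sqrt{8K}+1+\Big(\frac12+2\sum_i\mathbb E\alpha_{i,t}^2\Big)^{1/2}.\tag{6}$$

**Step 4: Choosing the round.** Apply Lemma 2 given $X_{-i}$ to write $\rho_i=\rho_i'+\rho_i''$. These vectors do not depend on $t$ or $\theta$.

Condition on $(X,R)$. The mean of $\phi_j$ is $\frac14e^{-1/2}\cos\theta$ for every $j$. Bounding the variance by the Gaussian Poincaré inequality gives
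$$\mathbb E_\xi\langle\rho_i',\phi\circ r_t\rangle^2\le\frac1{16}\langle\rho_i',r_t\rangle^2+\frac{a^2+1}{16}\sum_j(\rho'_{i,j})^2r_{t,j}^2 .$$
By Cauchy–Schwarz,
$$\langle\rho_i'',\phi\circ r_t\rangle^2\le\frac1{16}\|\rho_i''\|_1\sum_j|\rho''_{i,j}|\,r_{t,j}^2 .$$

Neither right-hand side depends on $\theta$. Lemma 3 holds for every realization of $R$, so it applies even when the design depends on the release. By parts (b) and (c), and since $K\le m$, the averages of the two right-hand sides over $t$ are at most
$$\frac{2m}K\|\rho_i'\|_2^2\qquad\text{and}\qquad\frac32\|\rho_i''\|_1^2 .$$
By Lemma 2, their expectations are at most $4\gamma/K$ and $48\delta$. Hence there is a deterministic round $t$ such that, for all $\theta$,
$$\sum_i\mathbb E\alpha_{i,t}^2\le\frac m2\Big(\frac{8\gamma}K+96\delta\Big).$$
For this round, (6) shows that Lemma 4 applies with
$$H=C\Big(K+\frac{n\gamma}K+n\delta\Big)$$
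for an absolute constant $C\ge1$.

If $\sqrt{n\gamma}>m$, then $1/n_{\rm eff}=O(1/n)$, and the term $1/n$ in Lemma 4 suffices. Otherwise take $K=\max\{1,\min(T,\sqrt{n\gamma})\}$. Then
$$K+\frac{n\gamma}K\le1+2\sqrt{n\gamma}+\frac{n\gamma}T,$$
so $H\le2Cn_{\rm eff}$, and Lemma 4 gives the theorem. ∎
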